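# The Exact Exponent of the Lazy Contraction Principle, and a Transformation Achieving $K^{-2}$ Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Si and Wang showed that the lazy average-reward Bellman operator contracts in a suitable seminorm, with a factor of roughly $1-2^{-K}$, where $K$ bounds the expected time to reach a reference state. We ask how contractive laziness can make this operator. Up to polynomial factors in the gap, the best worst-case factor is $1-2^{-0.5618\ldots K}$, and we find the exact exponent for every holding probability. No other seminorm, equivalent metric or multi-step argument improves it. The same exponent governs forecast horizons under time-varying rewards. We then show that the exponential disappears when the lazy steps are grouped into long runs, using one bit of memory. This preserves the optimal Q-function and gives a one-step contraction with factor $1-\Omega(K^{-2})$. The construction extends to all unichain models, and no finite-state way of inserting lazy steps independently of the dynamics improves its gap by more than a logarithm.

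## 1 Introduction

Contraction is the usual starting point for finite-time guarantees in dynamic programming and reinforcement learning. Under the average-reward criterion, the Bellman operator is in general only nonexpansive. Chen et al. (2026a) recovered contraction by a *lazy transformation*, in which each transition is skipped with probability $1/2$. If every policy reaches a reference state in expected time at most $K$, the transformed operator contracts in an instance-dependent seminorm, with factor

$$\beta=\Big(1-\frac{1}{K2^K}\Big)^{1/(K+1)}.$$

They suggest that other constructions may improve the dependence on $K$. Later work obtained polynomial guarantees by avoiding this contraction (Chen et al., 2026b; Zurek and Chen, 2026). One might therefore suspect that $2^{-K}$ is an artifact of one seminorm.

We ask what the best possible factor is, first over all seminorms and then over all ways of being lazy. We call one minus the best factor the *contraction gap*. There are three contributions.

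**(i) The Exact Exponent.** When transitions are made with probability $\alpha$, the worst-case gap is $\exp(-c_\alpha K+O(\log K))$ for an explicit $c_\alpha>0.23$ (Theorem 3.1). At $\alpha=1/2$ this improves $2^{-K}$ to $2^{-0.5618\ldots K}$ and rules out any further improvement of the exponent. The worst-case forecast horizon has the same exponent (Corollary 3.3).

**(ii) A Polynomial Contraction Principle.** We keep half of the steps lazy, but arrange them in runs of mean length $2K$. The resulting operator still uses a single Bellman backup, and its gap is at least $1/(512K^2)$. The result extends to all unichain models, with no dependence on the number of states, and no larger class is possible (Theorem 4.2).

**(iii) Optimality among All Clocks.** There is a two-action model on which every finite-state mechanism for inserting lazy steps, independently of the dynamics, has gap $O(K^{-2}\log K)$ (Theorem 4.3).

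### 1.1 Literature Review

**Contraction after a lazy transformation.** The transformation is due to Schweitzer (1971). Federgruen et al. (1978) showed that it gives a multi-step span contraction in unichain models. The closest work to ours is Chen et al. (2026a), whose factor builds on a hitting estimate of Cavazos-Cadena (1998). Multi-step contraction is assumed in the Q-learning analysis of Zhang et al. (2021). The link between optimal norms and matrix products goes back to Rota and Strang (1960), and Lee (2026) applies it to discounted value iteration modulo constants.

**Polynomial guarantees by other routes.** Akian et al. (2019) use a known reference state and hitting-time bounds to reduce the problem to a contracting one. Zurek and Chen (2026) use an error bound to prove polynomial rates of convergence *to the fixed point*. Chen et al. (2026b) construct a span contraction whose evaluation requires solving a discounted problem, and obtain minimax sample complexity. Our operator (4.2) couples their $\lambda$-targeted backup with a slowly averaged target table. Our results concern contraction between arbitrary pairs of inputs after one backup. We do not claim a new sample complexity bound.

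**Time-inhomogeneous chains.** Our proofs study *merging*, the loss of dependence on the initial state under time-varying kernels (Saloff-Coste and Zúñiga, 2010). Time variation can make hitting times exponential (Avin et al., 2008). In our setting every time-varying policy hits the reference state quickly, and merging is slow nonetheless. Forecast horizons are a classical topic (Bès and Sethi, 1988), and Zhang et al. (2024) derive look-ahead guarantees from a merging assumption.

**Table 1.** Worst-case contraction gaps. The parameter $H\le K$ is defined in Section 2.

| Transformation | Assumption | Gap | Origin |
|---|---|---|---|
| Lazy, $\alpha=1/2$ | Reachability | $\Omega(K^{-2}2^{-K})$ | Chen et al. (2026a) |
| Lazy, $\alpha=1/2$ | Reachability | $2^{-0.5618\ldots K\pm O(\log K)}$ | Theorem 3.1 |
| Sleeping clock | Unichain | $\Omega(H^{-2})$ | Theorem 4.2 |
| Any clock | Reachability | $O(K^{-2}\log K)$ | Theorem 4.3 |

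## 2 Preliminaries

Let $\mathcal M=(\mathcal S,\mathcal A,p,r)$ be a finite Markov decision process (MDP) with rewards in $[0,1]$. We write $\Pi^{\rm SD}$ for its stationary deterministic policies. Markov policies may be randomized and time-dependent. The MDP is *unichain* if every policy in $\Pi^{\rm SD}$ has a single recurrent class.

**Hitting times.** For $B\subseteq\mathcal S$, let $T_B=\inf\{t>0:s_t\in B\}$ and define

$$h(B)=\max_{\pi\in\Pi^{\rm SD},\,s\in\mathcal S}\mathbb E^\pi_s[T_B],\qquad H=\max_{B\subseteq\mathcal S}\min\{h(B),h(\mathcal S\setminus B)\}.$$

**Assumption 1 (Reachability).** Some state $s^\dagger$ satisfies $h(\{s^\dagger\})\le K$.

We take $K$ to be an integer and write $\mathfrak M_K$ for this class of MDPs. One side of every partition contains $s^\dagger$, so $H\le K$. In general, $H$ is finite exactly when the MDP is unichain (Lemma A.2).

**Bellman operator and contraction gap.** The Bellman operator is

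$$\mathcal TQ(s,a)=r(s,a)+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a'),$$

and the optimality equation is $\mathcal TQ^*=Q^*+g^*\mathbf 1$. Let $sp(Q)=\max Q-\min Q$. A seminorm $N$ is *admissible* if it vanishes exactly on constant vectors. The contraction gap is

$$\Gamma(\mathcal M)=1-\inf\big\{\beta:\ \text{some admissible }N\text{ has }N(\mathcal TQ_1-\mathcal TQ_2)\le\beta N(Q_1-Q_2)\text{ for all }Q_1,Q_2\big\}.$$

It does not depend on the rewards.

**Lazy transformation.** For $\alpha\in(0,1)$, the MDP $\mathcal M_\alpha$ has kernel $(1-\alpha)\mathbb I\{s'=s\}+\alpha p(s'|s,a)$ and Bellman operator $\mathcal T_\alpha$. A step that uses $p$ is called a *tick*. Constants $C_\alpha$ depend only on $\alpha$ and may change between lines.

## 3 Optimal Contraction under the Lazy Transformation

### 3.1 The Exact Exponent

Let $\mathrm{kl}(v\|\alpha)=v\ln\frac v\alpha+(1-v)\ln\frac{1-v}{1-\alpha}$, and set

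$$b=\ln\frac1{1-\alpha},\qquad v_\alpha=\max\Big\{v\in[\alpha,1]:\mathrm{kl}(v\|\alpha)\le\frac b2\Big\},\qquad c_\alpha=\frac{b}{2v_\alpha}.\tag{3.1}$$

**Theorem 3.1 (Exact Contraction Exponent).** *Fix $\alpha\in(0,1)$.*

*(a) Every $\mathcal M\in\mathfrak M_K$ has a seminorm $N$ with $sp\le N\le2\,sp$ in which $\mathcal T_\alpha$ contracts with factor $1-C_\alpha^{-1}K^{-5}e^{-c_\alpha K}$.*

*(b) For all large $K$, there is $\mathcal M\in\mathfrak M_K$ with at most $3K$ states, three actions and zero rewards such that, for every $J\ge1$,*

$$L_J:=\sup_{sp(Q_1-Q_2)>0}\frac{sp(\mathcal T_\alpha^JQ_1-\mathcal T_\alpha^JQ_2)}{sp(Q_1-Q_2)}\ \ge\ \big(1-C_\alpha Ke^{-c_\alpha K}\big)^J.$$

*Consequently, $\inf_{\mathcal M\in\mathfrak M_K}\Gamma(\mathcal M_\alpha)=\exp(-c_\alpha K+O_\alpha(\log K))$.*

The proof is in Appendices B.1 and B.2. For the last claim, note that a $\beta$-contraction in any metric within constant factors of the span distance satisfies $L_J=O(\beta^J)$. This covers every admissible seminorm. Part (b) also shows that a $J$-step span contraction with factor $1/2$ needs exponentially large $J$.

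The formula (3.1) comes from a scheduling problem. Two copies of the chain must both visit $s^\dagger$ often, but a time-dependent policy can keep them apart by assigning them alternate time slots of length $\ell$. A copy can miss its schedule in two ways. It may stall for a whole slot, with probability about $e^{-b\ell}$. Or it may make $K$ ticks within $2\ell$ steps and return early, with probability about $e^{-2\ell\,\mathrm{kl}(K/2\ell\,\|\,\alpha)}$. The best balance is $\ell=K/(2v_\alpha)$. Part (a) shows that no MDP and no policy does substantially better.

**Remark 3.2.** At $\alpha=1/2$, the number $v_\alpha=0.88997\ldots$ has binary entropy of half a bit, and $e^{-c_\alpha K}=2^{-0.5618\ldots K}$. The formula changes at the inverse golden ratio: $v_\alpha=1$ exactly when $\alpha\ge(\sqrt5-1)/2$, and then $e^{-c_\alpha K}=(1-\alpha)^{K/2}$. For every $\alpha$ we have $c_\alpha>0.23$ (Appendix B.4).

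Part (b) is consistent with fast convergence to the fixed point. The pairs that witness it are much closer to each other than to that point. When rewards vary in time, however, the slow rate appears in differences of constant size.

### 3.2 Forecast Horizons

For a sequence $\mathbf r=(r_0,\dots,r_n)$ of reward functions with values in $[0,1]$, let $Q^{\mathbf r}$ be the optimal finite-horizon Q-function at time $0$ under the lazy kernel. The *forecast horizon* $F_\varepsilon(\mathcal M_\alpha)$ is the least $J$ such that $sp(Q^{\mathbf r}-Q^{\mathbf r'})\le\varepsilon$ whenever the first $J$ terms of $\mathbf r$ and $\mathbf r'$ agree. It measures how far ahead a planner must know the rewards.

**Corollary 3.3 (Forecast Horizon).** *For $\varepsilon\in(0,1]$ and large $K$,*

$$C_\alpha^{-1}e^{c_\alpha K}\le\sup_{\mathcal M\in\mathfrak M_K}F_\varepsilon(\mathcal M_\alpha)\le C_\alpha K^5e^{c_\alpha K}\big(K+\log(1/\varepsilon)\big).$$

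The proof is in Appendix B.3. In the example given there, a single reward exponentially far in the future reverses the ranking of two present actions by a constant margin.

## 4 Polynomial Contraction via Clock Transformation

The lazy transformation decides whether to tick by independent coin flips. We now give this decision a memory.

### 4.1 Clock Transformation

A *clock* $\mathcal C$ consists of a finite set $\mathcal X$ and nonnegative matrices $R_0,R_1$ on $\mathcal X$ such that $R=R_0+R_1$ is stochastic and irreducible. Transitions through $R_1$ are ticks. Write $\alpha(\chi)=\sum_{\chi'}R_1(\chi,\chi')$. The MDP $\mathcal M_{\mathcal C}$ has states $\mathcal S\times\mathcal X$, rewards $\alpha(\chi)r(s,a)$, and kernel

$$\tilde p(s',\chi'|s,\chi,a)=R_0(\chi,\chi')\mathbb I\{s'=s\}+R_1(\chi,\chi')\,p(s'|s,a).\tag{4.1}$$

A one-state clock gives the lazy transformation, up to a scaling of rewards. Let $\bar\alpha$ be the stationary tick rate, and let $\phi$ solve the Poisson equation $\phi+\bar\alpha\mathbf 1=\alpha(\cdot)+R\phi$.

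**Lemma 4.1 (Clock Transformation).** *Let $(g^*,Q^*)$ solve the optimality equation of $\mathcal M$, and let $V^*=\max_aQ^*$. Then the optimality equation of $\mathcal M_{\mathcal C}$ is solved by the gain $\bar\alpha g^*$ and*

$$\tilde Q(s,\chi,a)=\alpha(\chi)Q^*(s,a)+(1-\alpha(\chi))V^*(s)+g^*\phi(\chi).$$

The proof is in Appendix C.1.

### 4.2 The Sleeping Clock

The *sleeping clock* has two states, awake and asleep. It ticks exactly when awake, and it changes state with probability $\theta$ at each step. It therefore ticks half of the time. Let $Q$ be the awake table and $U$ the asleep table, which needs no action index. The Bellman operator becomes

$$\begin{aligned}Q^+(s,a)&=r(s,a)+\sum_{s'}p(s'|s,a)\Big[(1-\theta)\max_{a'}Q(s',a')+\theta U(s')\Big],\\ U^+(s)&=(1-\theta)U(s)+\theta\max_aQ(s,a).\end{aligned}\tag{4.2}$$

One sampled transition gives an unbiased estimate of each entry, and no reference state has to be known. By Lemma 4.1, the awake table of the solution equals $Q^*$ up to a constant, so no output correction is needed.

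**Theorem 4.2 (Polynomial Contraction).** *Let $\mathcal M$ be unichain, let $n\ge2H$ be an integer, and let $\mathcal C$ be the sleeping clock with $\theta=1/n$. There is a seminorm $N$ with $sp\le N\le2\,sp$ in which the Bellman operator of $\mathcal M_{\mathcal C}$ contracts with factor*

$$1-\frac1{128\,n^2}.$$

*If $\mathcal M$ is not unichain, then $\Gamma(\mathcal M_{\mathcal C})=0$ for every clock.*

The proof is in Appendix C.2. Under Assumption 1 one may take $n=2K$. A copy of the chain that arrives at $s^\dagger$ now stays there for $K$ steps with probability $\Omega(1/K)$, which defeats the alternating schedule.

### 4.3 A Lower Bound for All Clocks

**Theorem 4.3 (Optimality of the Quadratic Dependence).** *There is a universal constant $C$ with the following property. For all large $K$, some $\mathcal M\in\mathfrak M_K$ with two actions and $O(K)$ states satisfies*

$$\Gamma(\mathcal M_{\mathcal C})\le\frac{C\log K}{K^2}\qquad\text{for every clock }\mathcal C.$$

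The proof is in Appendix C.3. The clock may have any number of states and may be designed for this MDP. Against it we use random time slots and random visiting times. Whatever the tick sequence, the chain then spends an expected fraction $O(1/K)$ of its time at $s^\dagger$, where it forgets its origin at rate $O(\log K/K)$.

## 5 Conclusion and Future Work

The exponential in the lazy contraction principle cannot be removed by changing the seminorm, and its exact exponent is $c_\alpha$. It can be removed by changing how lazy steps are arranged, after which the best gap is $K^{-2}$ up to a logarithm. We leave open the polynomial factor in Theorem 3.1 and the logarithm between Theorems 4.2 and 4.3. It would also be useful to know the sharp sample complexity of single-loop Q-learning based on (4.2).

## References

Akian, M., Gaubert, S., Qu, Z., and Saadi, O. (2019). Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration. arXiv:1909.06185.

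Avin, C., Koucký, M., and Lotker, Z. (2008). How to explore a fast-changing world. *ICALP*.

Bertsekas, D. P. and Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 16.

Bès, C. and Sethi, S. P. (1988). Concepts of forecast and decision horizons: Applications to dynamic stochastic optimization problems. *Math. Oper. Res.*, 13.

Cavazos-Cadena, R. (1998). A note on the convergence rate of the value iteration scheme in controlled Markov chains. *Systems Control Lett.*, 33.

Chen, Z., Chen, Z., Si, N., and Wang, S. (2026a). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.

Chen, Z., Wang, S., Chen, Z., and Si, N. (2026b). Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning. arXiv:2612.46828.

Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Math. J.*, 14.

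Federgruen, A., Schweitzer, P. J., and Tijms, H. C. (1978). Contraction mappings underlying undiscounted Markov decision problems. *J. Math. Anal. Appl.*, 65.

Lee, D. (2026). Beyond the Bellman fixed point: Geometry and fast policy identification in value iteration. arXiv:2604.17457.

León, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14.

Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. *Indag. Math.*, 22.

Saloff-Coste, L. and Zúñiga, J. (2010). Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296.

Schweitzer, P. J. (1971). Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.*, 34.

Seneta, E. (1993). Sensitivity of finite Markov chains under perturbation. *Statist. Probab. Lett.*, 17.

Zhang, S., Zhang, Z., and Maguluri, S. T. (2021). Finite sample analysis of average-reward TD learning and Q-learning. *NeurIPS*.

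Zhang, Z., Nakahira, Y., and Qu, G. (2024). Predictive control and regret analysis of non-stationary MDP with look-ahead information. arXiv:2409.08434.

Zurek, M. and Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

# Appendices

## A Notation and Basic Properties

We write $P$ for the transition matrix of an MDP, with rows indexed by state–action pairs. We write $\Pi$ for the matrix of a decision rule, so that $(\Pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. Symbols introduced within a proof are local to it.

A clock evolves independently of the states and actions of the MDP. Hence, under a Markov policy of the transformed MDP, and conditionally on the clock path and its ticks, the states seen at successive ticks follow the original kernel under a Markov policy. We use this repeatedly, together with the next lemma.

**Lemma A.1.** *If $h(B)<\infty$, then every Markov policy and initial state satisfy $\mathbb E[T_B]\le h(B)$. In particular, $\mathbb P(T_B\le m)\ge1-h(B)/(m+1)$ for integers $m\ge 1$.*

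*Proof.* Let $u(s)$ be the largest expected value of $\inf\{t\ge0:s_t\in B\}$ over $\Pi^{\rm SD}$. When all these policies reach $B$ almost surely, one of them attains $u$ at every state, and $u(s)=\max_a[1+Pu(s,a)]$ for $s\notin B$ (Bertsekas and Tsitsiklis, 1991). Thus $u(s_t)+t$ is a supermartingale until $B$ is hit, under any policy. This gives $\mathbb E_s[T_B]\le\max_a[1+Pu(s,a)]$. The right side is attained in $\Pi^{\rm SD}$, because actions on $B$ do not affect $u$. The last claim is Markov's inequality. ∎

**Lemma A.2.** *$H<\infty$ if and only if the MDP is unichain.*

*Proof.* We have $h(B)=\infty$ exactly when some policy in $\Pi^{\rm SD}$ has a nonempty closed set disjoint from $B$. If this holds for both $B$ and its complement, the two closed sets are disjoint. Combining the two policies gives one with two recurrent classes. Conversely, if a policy has two recurrent classes, take $B$ to be one of them. ∎

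For any MDP, define the *merging coefficient*

$$d_n=\max_{\pi\text{ Markov}}\ \max_{x,y}\big\|\mathbb P^\pi_x(s_n\in\cdot)-\mathbb P^\pi_y(s_n\in\cdot)\big\|_{\rm TV}.$$

Equivalently, $d_n$ is the largest operator seminorm of $\Pi_1P\cdots\Pi_nP$ with respect to $sp$. Part (a) below is the construction of Chen et al. (2026a), with merging in place of their minorization.

**Lemma A.3.** *(a) If $d_n\le1-\eta$ with $0<\eta\le1/2$, then $\mathcal T$ contracts with factor $1-\eta/(n+1)$ in a seminorm $N$ with $sp\le N\le2\,sp$.*

*(b) If $d_n\ge A\gamma^n$ for some $A,\gamma>0$ and all $n$, then $\Gamma\le1-\gamma$.*

*Proof.* (a) Put $\beta=(1-\eta)^{1/(n+1)}\le1-\eta/(n+1)$ and

$$N(Q)=\max_{0\le k\le n}\ \max_{\Pi_1,\dots,\Pi_k}\beta^{-k}sp(P\Pi_1\cdots P\Pi_kQ).$$

Then $sp\le N\le\beta^{-n}sp\le2\,sp$. In $N(P\Pi Q)$, the terms with $k<n$ are at most $\beta N(Q)$. The terms with $k=n$ are at most $\beta^{-n}d_n\,sp(Q)\le\beta N(Q)$. Finally, $\max_aQ_1(s,a)-\max_aQ_2(s,a)$ is a convex combination of the numbers $(Q_1-Q_2)(s,a)$. Hence $\mathcal TQ_1-\mathcal TQ_2=P\Pi(Q_1-Q_2)$ for some $\Pi$.

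(b) Suppose $\mathcal T$ is a $\beta$-contraction in an admissible $N$. Each deterministic $\Pi$ is the unique greedy rule on an open set of tables, so $N(P\Pi Q)\le\beta N(Q)$ for all $Q$. Convexity extends this to randomized rules. Since $N$ and $sp$ are equivalent, iterating on tables that do not depend on the action gives $d_n=O(\beta^n)$. Thus $\beta\ge\gamma$. ∎

## B Technical Results in Section 3

Throughout this appendix, $v=v_\alpha$ and $c=c_\alpha$. Note that $v>\alpha$.

### B.1 Proof of Theorem 3.1(a)

The classes $\mathfrak M_K$ increase with $K$, so we may assume that $K$ is large. Set

$$n=\lceil K/v\rceil,\qquad w=K/n,\qquad \ell=\lceil n/2\rceil.$$

Then $\alpha\le w\le v$, so $\mathrm{kl}(w\|\alpha)\le b/2$. Also $b\ell\le cK+b$. Fix a Markov policy of $\mathcal M_\alpha$ and an initial state. Let $\sigma=\inf\{t\ge0:s_t=s^\dagger\}$, and let $J_t$ count the ticks in the first $t$ steps.

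**Step 1: Speeding up the chain.** We claim that

$$\mathbb E\big[e^{b\sigma/2}\,\mathbb I\{\sigma\le n\}\big]\ge\frac1{n(n+1)(K+1)}.\tag{B.1}$$

Let $\tilde{\mathbb P}$ be the law under which ticks have probability $w$. Consider the event

$$W=\{J_n=K,\ J_t\le wt\text{ for all }t\le n\}.$$

Since $K=nw$ is a mode of the binomial distribution, $\tilde{\mathbb P}(J_n=K)\ge1/(n+1)$. Every tick sequence with $J_n=K$ has a cyclic shift in $W$, obtained by starting at a maximizer of $J_t-wt$. This is the rotation argument of Dvoretzky and Motzkin (1947). Hence $\tilde{\mathbb P}(W)\ge1/(n(n+1))$. Given any tick sequence in $W$, Lemma A.1 shows that $\sigma\le n$ with probability at least $1/(K+1)$.

The likelihood ratio of the first $t$ steps is

$$\Lambda_t=\Big(\frac\alpha w\Big)^{J_t}\Big(\frac{1-\alpha}{1-w}\Big)^{t-J_t},$$

where the second factor is omitted if $w=1$. It is nonincreasing in $J_t$. On $W$ we therefore have $\Lambda_t\ge e^{-t\,\mathrm{kl}(w\|\alpha)}\ge e^{-bt/2}$. It follows that

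$$\mathbb P(\sigma=t)\ge\tilde{\mathbb E}[\Lambda_t\mathbb I\{\sigma=t\}]\ge e^{-bt/2}\,\tilde{\mathbb P}(\sigma=t,\,W).$$

Multiplying by $e^{bt/2}$ and summing over $t\le n$ proves (B.1).

**Step 2: No window of length $\ell$ can be avoided.** A chain that reaches $s^\dagger$ at time $t<\ell$ stays until time $\ell$ with probability at least $e^{-b(\ell-t)}$. Moreover, $(\ell-t)_+\le\ell-t/2$ for $0\le t\le2\ell$. Thus

$$\sum_{t=\ell}^{2\ell}\mathbb P(s_t=s^\dagger)\ge\sum_{t=0}^n\mathbb P(\sigma=t)e^{-b(\ell-t)_+}\ge\frac{e^{-b\ell}}{n(n+1)(K+1)}.$$

This holds for every Markov policy and initial state, so we may apply it from any time $u-\ell\ge0$. Every window $[u,u+\ell]$ with $u\ge\ell$ therefore contains a time $t$ with

$$\mathbb P(s_t=s^\dagger)\ge\frac{e^{-b\ell}}{(\ell+1)n(n+1)(K+1)}.\tag{B.2}$$

**Step 3: The other copy occupies a whole window.** Run the same policy from a second initial state. Wald's identity and Lemma A.1 give $\alpha\mathbb E[\sigma]=\mathbb E[J_\sigma]\le K$, from any starting time. Let $n_0=\lceil2K/\alpha\rceil$. The second copy visits $s^\dagger$ during $[\ell,\ell+n_0)$ with probability at least $1/2$. So at some time $u$ in this interval, it is at $s^\dagger$ with probability at least $1/(2n_0)$. By laziness, this probability is at least $e^{-b\ell}/(2n_0)$ throughout $[u,u+\ell]$.

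**Step 4: Putting the bounds together.** At the time $t\in[u,u+\ell]$ supplied by (B.2), both copies put mass at least $\eta=C_\alpha^{-1}K^{-4}e^{-cK}$ on $s^\dagger$. Their total variation distance is then at most $1-\eta$, and it cannot increase later. Hence $d_{2\ell+n_0}\le1-\eta$, and Lemma A.3(a) applies. ∎

### B.2 Proof of Theorem 3.1(b)

We need to turn slow separation into an eigenvalue bound. The following trace argument is in the spirit of Seneta (1993).

**Lemma B.1.** *Let $M$ be an $m\times m$ stochastic matrix, and let $\varrho$ be its spectral radius on $\mathbb R^m/\mathbb R\mathbf 1$. Let $0<q<1/3$. Suppose that states $x_1,x_2$ and disjoint sets $U_1,U_2$ satisfy $M^j(x_i,U_i)\ge(1-q)^j$ for $i=1,2$ and all $j\ge0$. Then $\varrho\ge1-6mq$.*

*Proof.* Assume $\varrho<1$. Put $\gamma=1-3q$ and $G=\sum_{j\ge0}\gamma^jM^j$. Decomposing at the first visit to $y$ gives $G(x,y)\le G(y,y)$. Therefore

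$$\operatorname{tr}G\ge G(x_1,U_1)+G(x_2,U_2)\ge\frac2{1-\gamma(1-q)}\ge\frac1{2q}.$$

Summing the eigenvalues of $G$ gives $\operatorname{tr}G\le\frac1{3q}+\frac m{1-\varrho}$. Comparing the two bounds proves the claim. ∎

**Step 1: The MDP.** Set $k=K-4$, $\ell=\lfloor k/(2v)\rfloor$ and $\delta=e^{-b\ell}/(2\ell)$. The action set is $\mathbb Z_3$. The *main states* are $s^\dagger$ and three *lanes*

$$U_i=\{(i,j):1\le j\le k+1\},\qquad i\in\mathbb Z_3.$$

There are also three auxiliary states $z_i$, $i\in\mathbb Z_3$. From a main state, action $a$ leads to $z_a$ with probability $\delta$. With the remaining probability it moves as follows:

$$s^\dagger\to(a,1),\qquad(i,j)\to\begin{cases}s^\dagger&\text{if }i=a+1\text{ or }j=k+1,\\(i,j+1)&\text{otherwise.}\end{cases}$$

Under every action, $z_i$ moves to $z_{i+1}$ with probability $\kappa$ and to $s^\dagger$ otherwise. Writing $\iota=\sqrt{-1}$, we choose $\kappa\in(0,1/2]$ so that

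$$\zeta:=1-\alpha+\alpha\kappa e^{2\pi\iota/3}\quad\text{has argument}\quad\frac{2\pi}{3\ell}.$$

For large $K$ this is possible by continuity in $\kappa$.

From a main state, the chain reaches $s^\dagger$ or an auxiliary state within $k+2$ steps. From an auxiliary state it reaches $s^\dagger$ in expected time at most $2$. So the MDP lies in $\mathfrak M_K$, and it has $3K-5$ states.

**Step 2: A schedule that keeps two copies apart.** In the lazy MDP, divide time into epochs $[e\ell,(e+1)\ell)$. During epoch $e$, take action $e\bmod3$ at every state.

Suppose the chain is in lane $e+1$ at the start of epoch $e$. Call epochs $e,e+1$ a *good round* if there are at least two ticks in epoch $e$, at most $k$ ticks in total, and no move to an auxiliary state. In a good round, the first tick leads to $s^\dagger$ and the second to $(e,1)$. The remaining ticks advance along lane $e$ without reaching its end. The chain is thus in lane $e$ at the start of epochs $e+1$ and $e+2$. Since $e\equiv(e+2)+1\pmod 3$, it is ready for the next round.

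We have $k\ge2\ell v$. The probability of more than $k$ ticks is therefore zero if $v=1$. If $v<1$, Chernoff's bound makes it at most $e^{-2\ell\,\mathrm{kl}(v\|\alpha)}=e^{-b\ell}$. So, given the past, a round fails to be good with probability at most

$$q_0:=\Big(1+\frac{\ell\alpha}{1-\alpha}\Big)e^{-b\ell}+e^{-b\ell}+2\ell\delta\le C_\alpha Ke^{-cK}.$$

A copy started at $x_1=(1,1)$ begins its rounds at even epochs. A copy started at $x_2=(2,1)$ is still in lane $2$ after epoch $0$ with probability at least $1-q_0$, and it then begins its rounds at odd epochs. If all rounds are good, the two copies are in lanes $1$ and $2$, respectively, at time $6\ell j$. Each copy needs at most $3j+1$ successes for this.

Let $M$ be the transition matrix of the first six epochs, and put $q=4q_0$. We have shown that

$$M^j(x_i,U_i)\ge(1-q)^j\qquad(i=1,2;\ j\ge0).\tag{B.3}$$

By Lemma B.1, the spectral radius of $M$ modulo constants satisfies $\varrho\ge1-18Kq$. Since $\ell$ is of order $K$,

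$$\varrho^{1/(6\ell)}\ge1-C_\alpha Ke^{-cK}.\tag{B.4}$$

**Step 3: Value iteration follows the schedule.** Let $\mathcal BV=(1-\alpha)V+\alpha\max_aPV(\cdot,a)$ be the lazy Bellman operator on state values. Put $\varphi=\frac12+\frac1{2\ell}$. Define $V_0=0$ on the main states and $V_0(z_i)=\cos(\frac{2\pi}3(i+\varphi))$, and let $V_t=\mathcal B^tV_0$.

By induction, $V_t$ is constant on the main states. Hence the maximizing actions at every main state are those that maximize $V_t(z_a)$. On the auxiliary states,

$$V_{t+1}(z_i)=(1-\alpha)V_t(z_i)+\alpha\kappa V_t(z_{i+1})+\alpha(1-\kappa)V_t(s^\dagger).$$

So there are numbers $m_t$, independent of $i$, such that

$$V_t(z_i)=m_t+|\zeta|^t\cos\Big(\frac{2\pi}3\Big(i+\frac t\ell+\varphi\Big)\Big).$$

For $i=-1-\lfloor t/\ell\rfloor$, the angle lies strictly between $-\pi/3$ and $\pi/3$. This $i$, taken modulo $3$, is therefore the unique maximizer. If $n=6\ell j$, it equals $\lfloor(n-1-t)/\ell\rfloor\bmod3$, the scheduled action at time $n-1-t$.

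The maximizers at main states are strict, and actions at auxiliary states are identical. So, for every $f$ and all sufficiently small $\epsilon>0$,

$$\mathcal B^n(V_0+\epsilon f)-\mathcal B^nV_0=\epsilon M^jf.$$

**Step 4: Conclusion.** If $Q(s,a)=V(s)$, then $\max_a\mathcal T_\alpha^nQ=\mathcal B^nV$. Maximizing over actions is nonexpansive in span. Thus $L_{6\ell j}$ is at least the operator seminorm of $M^j$, which is at least $\varrho^j$. Submultiplicativity gives $L_J^{6\ell}\ge L_{6\ell J}\ge\varrho^J$, and (B.4) finishes the proof. ∎

### B.3 Proof of Corollary 3.3

Let $N$ and $\beta$ be the seminorm and factor of Theorem 3.1(a). They work for all rewards. A backup with reward $r_t$ sends $0$ to $r_t$, and $N(r_t)\le2$. By induction, $N(Q^{\mathbf r})\le2/(1-\beta)$ for every $\mathbf r$. Two sequences that share their first $J$ terms therefore satisfy

$$sp(Q^{\mathbf r}-Q^{\mathbf r'})\le\frac{4\beta^J}{1-\beta}.$$

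This gives the upper bound.

For the lower bound, use the MDP of Appendix B.2 with $j=\lfloor1/(8q)\rfloor$ and $J=6\ell j\ge C_\alpha^{-1}e^{cK}$. For $t<J$, give reward $1$ to the scheduled action and $0$ to the others. Let the final reward $r_J$ be the indicator of $U_i$, where $i=1$ or $2$.

By backward induction, continuation values have span at most $1$ and the scheduled action is optimal. The optimal value at time $0$ is thus $V^{(i)}=J+M^j\mathbb I_{U_i}$. By (B.3), $V^{(1)}-V^{(2)}$ is at least $3/4$ at $x_1$ and at most $-3/4$ at $x_2$. The two Q-functions then differ by more than $1$ in span, so $F_\varepsilon>J$.

If one prepends a step with zero reward, then $Q(s^\dagger,1)-Q(s^\dagger,2)$ is at least $\alpha[\frac34(1-\delta)-\delta]\ge\alpha/2$ for $i=1$. For $i=2$ it is at most $-\alpha/2$. ∎

### B.4 Proof of Remark 3.2

We have $v=1$ exactly when $\ln(1/\alpha)\le b/2$, that is, when $\alpha^2\ge1-\alpha$. For the uniform bound, if $v\le b$ then $c\ge1/2$. Otherwise $\alpha\le b<v$, and

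$$\frac b2\ge\mathrm{kl}(v\|\alpha)\ge v\ln\frac v\alpha-v+\alpha\ge v\ln\frac vb-v+b.$$

Thus $u=v/b$ satisfies $u\ln u-u+1\le1/2$. This forces $u<2.17$, so $c=1/(2u)>0.23$. ∎

## C Technical Results in Section 4

### C.1 Proof of Lemma 4.1

We have $\max_a\tilde Q(s,\chi,a)=V^*(s)+g^*\phi(\chi)$. By (4.1), the backup of $\tilde Q$ equals

$$\alpha(\chi)\big(r+PV^*\big)(s,a)+(1-\alpha(\chi))V^*(s)+g^*R\phi(\chi).$$

Substituting $r+PV^*=Q^*+g^*\mathbf 1$ and $\alpha(\cdot)+R\phi=\phi+\bar\alpha\mathbf 1$ gives $\tilde Q(s,\chi,a)+\bar\alpha g^*$. ∎

### C.2 Proof of Theorem 4.2

Since $H\ge1$, we have $n\ge2$. Fix a set $E$ of states of $\mathcal M_{\mathcal C}$, and let $B=\{s:(s,\text{asleep})\in E\}$. After replacing $E$ by its complement if necessary, $h(B)\le H$. We show that the chain is in $E$ at time $2n$ with probability at least $1/(51n)$, for every Markov policy and initial state.

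Let $\tau\ge0$ be the first time the clock is awake. Then $\mathbb P(\tau\le n)\ge1-1/e$. Condition on a value $\tau\le n$. Let $y_0,y_1,\dots$ be the chain that starts at $s_0$ and follows $p$, using the policy's awake decision rules at times $\tau,\tau+1,\dots$.

For $1\le i\le n$, consider the clock path that is awake at times $\tau,\dots,\tau+i-1$ and asleep at times $\tau+i,\dots,2n$. These paths are distinct. Each has conditional probability at least $\theta(1-\theta)^{2n}\ge1/(16n)$. Given the $i$-th path, the state at time $2n$ has the law of $(y_i,\text{asleep})$. By Lemma A.1, $\sum_{i=1}^n\mathbb P(y_i\in B)\ge1/2$. The probability of $E$ is therefore at least

$$\frac{1-1/e}{32n}\ge\frac1{51n}.$$

Hence the probabilities of $E$ from any two initial states differ by at most $1-1/(51n)$. This difference is unchanged by complementing $E$, so $d_{2n}\le1-1/(51n)$. Lemma A.3(a) gives the stated factor, since $51n(2n+1)\le128n^2$.

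If $\mathcal M$ is not unichain, some stationary policy has two disjoint closed sets. They remain closed under every clock. Thus $d_m=1$ for all $m$, and Lemma A.3(b) gives $\Gamma=0$. ∎

### C.3 Proof of Theorem 4.3

**Step 1: The MDP.** Let $k=\lfloor(K-2)/8\rfloor$ and $\epsilon=8(\ln k)/k$, with $K$ large enough that $\epsilon\le1/2$. The actions are $\pm1$. The states are $s^\dagger$ and the pairs $(i,j)$ with $i=\pm1$ and $0\le j\le4k$. Under action $a$:

- $s^\dagger$ moves to $(a,j)$, and $(i,0)$ moves to $(i,j)$, where $j$ is uniform on $\{1,\dots,k\}$.
- For $1\le j<4k$, the state $(i,j)$ moves to $(i,j+1)$. The exception is that when $2k<j\le3k$ and $a=i$, it instead *exits* to $s^\dagger$ with probability $\epsilon$.
- $(i,4k)$ moves to $s^\dagger$ or to $(i,0)$, each with probability $1/2$.

From any state, $s^\dagger$ is reached within $4k+1$ steps with probability at least $1/2$. Hence $h(\{s^\dagger\})\le8k+2\le K$. The MDP is symmetric under reversing the signs of all states and actions.

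**Step 2: A random schedule.** Fix a clock, its initial state and a horizon $n$. Let $(\omega_t)$ be a stationary Markov chain on $\{\pm1\}$ that flips with probability $\epsilon/2$, independently of the clock. Take action $\omega_t$ at time $t$. Define $Y=i$ if $s_n=(i,j)$, and $Y=\omega_n$ if $s_n=s^\dagger$. We will prove that, for every fixed tick sequence and $s_0=(+1,0)$,

$$\mathbb E[Y]\ge\tfrac14\gamma^n,\qquad\gamma:=(1-2k^{-2})(1-\epsilon)^{32/k}.\tag{C.1}$$

This implies the theorem. Averaging over ticks preserves (C.1), and starting from $(-1,0)$ reverses the sign of the expectation. So for some realization of $\omega$, the two expectations differ by at least $\gamma^n/2$. That realization defines a Markov policy and a test function with values $\pm1$, so $d_n\ge\gamma^n/4$. Lemma A.3(b) gives

$$\Gamma(\mathcal M_{\mathcal C})\le1-\gamma\le\frac{2+512\ln k}{k^2}.$$

To prove (C.1), let $t_1<\dots<t_{m-1}$ be the tick times in $[0,n)$, and put $t_m=n$. Write $x_r=s_{t_r}$ and $w_r=\omega_{t_r}$. Then $x_{r+1}\sim p(\cdot|x_r,w_r)$. The sequence $(w_r)$ is a symmetric Markov chain with

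$$\mathbb E[w_{r+1}|w_r]=\rho_rw_r,\qquad\rho_r=(1-\epsilon)^{t_{r+1}-t_r}\le1-\epsilon,\qquad\prod_{r<m}\rho_r\ge(1-\epsilon)^n.$$

Extend $(x_r,w_r)$ beyond $m$ by taking $\rho_r=1-\epsilon$ for $r\ge m$.

**Step 3: One lap.** Start from $x_r=(+1,0)$ and $w_r=+1$. Call the passage through the states $(+1,j)$ a *lap*. It either exits at some index $q$, so that $x_{q+1}=s^\dagger$, or *overruns* by reaching $(+1,4k)$. Let $p_r(q)$ be the probability of an exit at $q$. This is zero unless $k<q-r\le3k$. We claim that

$$p_r(q)\le\frac8k,\qquad\sum_qp_r(q)\ge1-\frac2{k^2}.\tag{C.2}$$

Condition on the uniform entry position. The $k$ opportunities to exit then occur at consecutive indices $q_0,\dots,q_0+k-1$. Given $(w_r)$, the probability of no exit in the first $j$ of them is $\prod_{i<j}D(w_{q_0+i})$, where $D(+1)=1-\epsilon$ and $D(-1)=1$.

We bound its mean by a standard operator comparison (cf. León and Perron, 2004). Regard $D$ as a diagonal matrix, and let $W_\rho$ be the symmetric two-state kernel with eigenvalues $1$ and $\rho$. Work in $L^2$ of the uniform distribution. Since $0\preceq W_{\rho_r}\preceq W_{1-\epsilon}$, the norm of $D^{1/2}W_{\rho_r}D^{1/2}$ is at most the spectral radius of $DW_{1-\epsilon}$. That radius is at most $1-\epsilon/4$, because

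$$DW_{1-\epsilon}\binom12=\binom{(1-\epsilon)(1+\epsilon/2)}{2-\epsilon/2}\le\Big(1-\frac\epsilon4\Big)\binom12 .$$

Also $\|D^{1/2}\mathbf 1\|^2=1-\epsilon/2$. The stationary mean of the product is therefore at most $(1-\epsilon/4)^j$. Conditioning on $w_r=+1$ at most doubles it.

Taking $j=k$ bounds the overrun probability by $2e^{-\epsilon k/4}=2/k^2$. Since $q_0$ is uniform over $k$ values,

$$p_r(q)\le\frac\epsilon k\sum_{j\ge0}2(1-\epsilon/4)^j=\frac8k.$$

This proves (C.2).

**Step 4: Overruns contribute nonnegatively.** For $r\le m$, let

$$A_r^\pm=\mathbb E[Y\mid x_r=(+1,0),\,w_r=\pm1].$$

Under action $w$, the state $s^\dagger$ behaves like $(w,0)$. By symmetry, $\mathbb E[Y\mid x_r=s^\dagger,w_r=w]=wA_r^+$.

Consider a lap from $(+1,0)$ at index $r$, with either value of $w_r$. If it is still in progress at index $m$, then $Y=1$. An exit at $q<m$ requires $w_q=+1$, so the conditional mean of $Y$ given this exit is $\rho_qA_{q+1}^+$.

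It remains to consider an overrun that moves from $(+1,4k)$ to $x_{r'}$, with $r'\le m$. Condition on the entry position and on the history through the last opportunity to exit. More than $k$ indices separate that opportunity from $r'$. So the conditional mean $\mu$ of $w_{r'}$ satisfies $|\mu|\le(1-\epsilon)^k\le1/3$. The conditional mean of $Y$ is

$$\frac12\mu A_{r'}^++\frac12\Big(\frac{1+\mu}2A_{r'}^++\frac{1-\mu}2A_{r'}^-\Big)=\frac{1+3\mu}4A_{r'}^++\frac{1-\mu}4A_{r'}^-.$$

Both coefficients are nonnegative. Backward induction from $A_m^\pm=1$ now shows that $A_r^\pm\ge0$ for all $r$. Discarding overruns gives

$$A_r^+\ge\sum_qp_r(q)\,\tilde\rho_q\,A_{q+1}^+\qquad(r\le m).\tag{C.3}$$

Here $\tilde\rho_q=\rho_q$ for $q<m$, $\tilde\rho_q=1$ for $q\ge m$, and $A_r^+=1$ for $r>m$.

**Step 5: Iterating over laps.** Define an auxiliary Markov chain on indices, with law $\hat{\mathbb P}$. It starts at $1$ and moves from $r$ to $q+1$ with probability $p_r(q)/\sum_{q'}p_r(q')$, which is at most $16/k$. Let $\mathcal E$ be its set of exit indices $q$.

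Successive positions of this chain differ by more than $k$. So at most two of them lie in $[q-3k,q-k)$, and $\hat{\mathbb P}(q\in\mathcal E)\le32/k$ for every $q$. At most $m\le n+1$ laps start by index $m$. Iterating (C.3), and then using (C.2) and Jensen's inequality, we obtain

$$\begin{aligned}A_1^+&\ge(1-2k^{-2})^{n+1}\,\hat{\mathbb E}\prod_{q\in\mathcal E}\tilde\rho_q\\&\ge(1-2k^{-2})^{n+1}\prod_{q<m}\rho_q^{\,\hat{\mathbb P}(q\in\mathcal E)}\\&\ge(1-2k^{-2})^{n+1}(1-\epsilon)^{32n/k}\ \ge\ \tfrac12\gamma^n.\end{aligned}$$

Since $w_1$ is uniform, $\mathbb E[Y]=\frac12(A_1^++A_1^-)\ge\frac14\gamma^n$. This is (C.1). ∎
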